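\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}

\title{\bf Separating Duration Dependence from\\ Nonstationarity in\\ Hidden Semi-Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regime that appears to remember its age may only be responding to a changing environment. We determine how many parallel sequences are needed to tell these explanations apart in a $K$-state hidden semi-Markov model whose transition probabilities and emission distributions, shared by the sequences, may change arbitrarily at every step. With at most $K$ sequences, fluctuations of the parameters, however small, mask every sufficiently weak finite-memory duration effect: the entire infinite record has exactly the law of a $K$-state hidden Markov model in another random environment. With $N\ge K+1$ sequences of length $L$, a determinant test is valid in finite samples under every time-varying hidden Markov model and detects weak duration effects of persistent sign at the optimal rate $(NL)^{-1/2}$. One additional sequence therefore takes the minimax problem from impossibility to the rate available with observed states and known nuisance parameters. For effects of arbitrary size and sign there is a second sharp threshold: $2K+2$ sequences exclude the masking of any effect that raises the past--future rank above $K$, and $2K+1$ do not.
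\end{abstract}

\noindent{\it Keywords:} Explicit-duration model; Incidental parameters; Minimax testing; Random environment; Sojourn distribution.

\section{Introduction}\label{sec:intro}

Longitudinal studies often follow a few units for a long time under common external conditions. Monitoring stations record daily pollution curves under the same weather, and tagged animals move under the same light and temperature. When such records alternate between latent regimes, the probability of leaving a regime may depend on two clocks, the calendar and the time since the regime was entered. The first describes external forcing and the second a memory of the system itself. They have different scientific meanings, but both produce non-geometric run lengths.

Hidden semi-Markov models (HSMMs) extend hidden Markov models (HMMs) by allowing dependence on the second clock \citep{Durland1994,Guedon2003}. \citet{Suherlan2026} develop them for the clustering of functional data and meet the ambiguity directly. In their analysis of four air-quality stations with two regimes, a negative-binomial HSMM outperforms the homogeneous HMM and is itself outperformed by an HMM with monthly transitions. They leave open whether any duration dependence remains after time variation is allowed for. \citet{Koslik2023} likewise show that periodic transitions alone can generate strongly non-geometric durations.

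The usual response is to model both clocks, through a hazard regression on age and observed covariates \citep{Lagona2025,Koslik2025}, and to select among the resulting specifications \citep{Racca2026}. The conclusion then depends on the calendar model, since an omitted covariate can reappear as an age effect. With observed states, an unrestricted calendar effect can be eliminated by comparing units at the same date \citep{Cox1972}. With hidden states and drifting emissions, every date brings its own latent-variable model, an incidental parameter in the sense of \citet{Neyman1948}. Population identifiability results \citep{Allman2009,Suherlan2026} do not settle this case. They start from the law of one sequence, which a fixed number of nonstationary sequences does not reveal.

We show that the problem is governed by the number $N$ of sequences relative to the number $K$ of states. For $N\le K$, no test is uniformly better than guessing, whatever the length of the record. For $N\ge K+1$, weak effects of persistent sign are detected at the parametric rate with no model for the calendar. Effects whose sign changes over time can still be masked up to $N=2K+1$, and no effect that raises the past--future rank can be masked from $N=2K+2$ on. To our knowledge, neither threshold has been established before.

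The proofs build on several existing ideas. The rank restriction on an HMM goes back to \citet{Gilbert1959}, and its two-state form is the four-wave identity of \citet{Heise1969}. Exchanging two paths that meet is the device of \citet{Karlin1959}. Unbiased estimation of a determinant and of its square from a fixed number of replicates is used in peer prediction by \citet{Kong2020}, and moment conditions free of incidental parameters are the subject of \citet{Bonhomme2012}. \citet{Vandermeulen2019} obtain sharp group sizes for a different problem, the identification of a mixture of finitely many distributions. Our main impossibility result starts from a version, for stochastic matrices, of the fact that a $K$-th secant variety has no equations of degree at most $K$ \citep{Landsberg2004}. That fact concerns a fixed window. The difficulty is to mask an effect of fixed size at all times simultaneously with a nonnegative mixing law. We do so through a polymer expansion, whose positivity follows from an induction of the kind studied by \citet{Scott2005}.

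Section~\ref{sec:model} introduces the model and states the minimax result, Section~\ref{sec:tests} constructs the tests, Section~\ref{sec:masking} gives the masking theorems, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Hidden semi-Markov models in a common environment}\label{sec:model}

\subsection{Parallel sequences with time-varying parameters}

Fix $K\ge2$ and write $[K]=\{1,\ldots,K\}$. At time $t\ge0$ a sequence has a state $S_t\in[K]$ and an age $A_t\in\{1,2,\ldots\}$. The pair is a Markov chain with transitions
\[
(k,a)\longrightarrow
\begin{cases}
(k,a+1)&\text{with probability }1-h_t(k,a),\\
(j,1)&\text{with probability }h_t(k,a)\,p^\ast_t(k,j),\quad j\ne k,
\end{cases}
\]
from time $t$ to time $t+1$. Here $h_t$ is the hazard, and $P^\ast_t=(p^\ast_t(k,j))$ is a stochastic matrix with zero diagonal. Given the hidden path, the observations $Y_1,Y_2,\ldots$ are independent, and $Y_t$ has law $F_{t,S_t}$ on a measurable space $\mathcal Y$, for example a space of curves.

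The parameter $\theta$ consists of the initial law and all the $h_t$, $P_t^\ast$ and $F_{t,k}$. We write $\mathbb P_\theta$ for the law of one observed sequence. The data are $Y_{it}$, $i\le N$, $t\le L$, from $N$ independent sequences with the same $\theta$. A \emph{random environment} is a law $\Pi$ for $\theta$. It gives the data the law $\int\mathbb P_\theta^{\otimes N}\,\Pi(\mathrm d\theta)$, under which the sequences may be strongly dependent.

The null hypothesis $\Theta_0$ states that $h_t(k,a)$ does not depend on $a$. It is the class of all time-varying $K$-state HMMs, with no further restriction. A test that is valid on $\Theta_0$ is also valid in every random environment on $\Theta_0$.

\subsection{Duration contrasts and persistent alternatives}

To give the regimes a stable meaning, fix a measurable classifier $g$ from $\mathcal Y$ onto $[K]$, obtained for instance from separate training data. Let $X_t=g(Y_t)$, and let $C_t$ be the unknown confusion matrix, whose row $c_{t,k}$ is the law of $X_t$ given $S_t=k$. We measure duration dependence by
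\begin{align*}
\Delta_t(k,a)&=h_t(k,a)-\E\{h_t(k,A_t)\mid S_t=k,\ A_t\ge2\},\qquad a\ge2,\\
\omega&=\sup_{t,k,a,a'}|h_t(k,a)-h_t(k,a')|.
\end{align*}
The contrast $\Delta_t(k,a)$ compares exit probabilities at the same date and in the same state, so it vanishes on $\Theta_0$. Fix $0<\eta<1/(K+1)$ and $0<\gamma<1$. For $\rho>0$, let $\Theta_1(\rho)$ be the set of parameters satisfying the following conditions.

\begin{assumption}[Persistent duration effect]\label{ass}\leavevmode
\begin{enumerate}
\item[\textup{(A1)}] $\eta\le h_t(k,a)\le1/3$ and $p^\ast_t(k,j)\ge\eta$ for all $t$, $a$ and $j\ne k$.
\item[\textup{(A2)}] $\det C_t\ge\gamma$ and $\langle c_{t,j}-c_{t,k},\,c_{t+3,l}-c_{t+3,k}\rangle\ge\gamma$ for all $t$ and all $j,l\ne k$.
\item[\textup{(A3)}] For some $\sigma\in\{-1,1\}$, we have $\sigma\Delta_t(k,2)\ge\rho+14\omega^2/\gamma$ for all $k$ and all $t\ge3$.
\end{enumerate}
\end{assumption}

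No smoothness, periodicity or stationarity is imposed. For $K=2$ the inner product in (A2) is $2\det C_t\det C_{t+3}$, so the classifier need only be uniformly better than chance. For general $K$, (A2) holds with $\gamma=\min\{1/12,(2/3)^K\}$ if every state is always recognized with probability at least $5/6$. Condition (A3) asks for a contrast that keeps its sign and dominates a second-order term, and it therefore concerns effects that are small in absolute probability. Remark~\ref{rem:gilbert} explains the role of the second-order term.

\subsection{Minimax detectability of duration dependence}

Define the minimax risk, over all tests $\tau$ based on the data, by
\[
\mathcal R(N,L,\rho)=\inf_\tau\Bigl\{\sup_{\theta\in\Theta_0}\E_\theta\tau+\sup_{\theta\in\Theta_1(\rho)}\E_\theta(1-\tau)\Bigr\}.
\]

\begin{theorem}[Threshold at $K+1$ sequences]\label{thm:main}
There are constants $\rho_0,c,C>0$, depending only on $(K,\eta,\gamma)$, such that the following hold for $0<\rho\le\rho_0$.
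\begin{enumerate}
\item[\textup{(i)}] If $N\le K$, then $\mathcal R(N,L,\rho)=1$ for every $L$, including $L=\infty$.
\item[\textup{(ii)}] If $N\ge K+1$ and $L\ge4$, then
\[
\tfrac12\exp(-CNL\rho^2)\le\mathcal R(N,L,\rho)\le3\exp(-cNL\rho^2).
\]
\end{enumerate}
\end{theorem}

The lower bound in (ii) already holds for two known homogeneous models with observed states. Thus, from $K+1$ sequences on, hidden states and arbitrary time variation affect only the constants. The proof is in Appendix~\ref{app:main}.

\section{Finite-sample inference}\label{sec:tests}

\subsection{Determinant scores}

Consider a group of $K+1$ sequences and bounded measurable maps $u:\mathcal Y^r\to\R^{K+1}$ and $w:\mathcal Y^2\to\R^{K+1}$. Let $U_t$ and $V_t$ be the square matrices with rows
\[
u_{it}=u(Y_{i,t-r+1},\ldots,Y_{it}),\qquad w_{it}=w(Y_{i,t+1},Y_{i,t+2}),\qquad i=1,\ldots,K+1.
\]
A \emph{determinant score} $W_t$ is a product $\det U_t\det V_t$, or a finite sum of such products. Expanding both determinants and using the independence of the sequences gives Andr\'eief's identity,
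\begin{equation}\label{eq:andreief}
\E_\theta(\det U_t\det V_t)=(K+1)!\,\det\E_\theta(u_{1t}w_{1t}^\top).
\end{equation}
Two of the $K+1$ sequences must share a hidden state at time $t+1$. Under $\Theta_0$, exchanging their futures preserves the law and reverses the sign of $\det V_t$. This calibrates the score without estimating any parameter.

For power we use a Doeblin condition: for some $m\ge1$ and $\eta_0>0$,
\begin{equation}\label{eq:doeblin}
\Pr\{(S_{t+m},A_{t+m})=(1,1)\mid S_t,A_t\}\ge\eta_0\qquad\text{for all }t.
\end{equation}
It follows from (A1), with $m=2$ and $\eta_0=\eta^3$. Fix $t_0\ge r$ and let $\mathcal I$ be the set of even times in $[t_0,L-2]$, assumed nonempty. Form $G=\lfloor N/(K+1)\rfloor$ disjoint groups, and let $\bar W$ be the average of the $n=G|\mathcal I|$ scores. Write $D_t=\E_\theta W_t$, and let $\bar D$ be its average over $\mathcal I$.

\begin{proposition}[Level and power]\label{prop:test}
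Suppose that $|W_t|\le b$, and let $x>0$.
\begin{enumerate}
\item[\textup{(i)}] For every $\theta\in\Theta_0$, $\Pr(|\bar W|\ge x)\le2\exp\{-nx^2/(2b^2)\}$.
\item[\textup{(ii)}] Under \eqref{eq:doeblin}, each of $\Pr(\bar W-\bar D\ge x)$ and $\Pr(\bar W-\bar D\le-x)$ is at most $\exp(-c_0nx^2)$, where $c_0>0$ depends only on $(K,r,b,m,\eta_0)$.
\item[\textup{(iii)}] If $N\ge2K+2$, both statements hold for the products of simultaneous scores from disjoint pairs of groups, with $b^2$, $\lfloor G/2\rfloor$ and $D_t^2$ in place of $b$, $G$ and $D_t$.
\end{enumerate}
\end{proposition}

Rejecting when $|\bar W|\ge b\{2\log(2/\alpha)/n\}^{1/2}$ therefore has level $\alpha$ for every sample size and every environment.

\subsection{Power against persistent effects}

Let $e_1,\ldots,e_K$ be the coordinate vectors of $\R^K$. Theorem~\ref{thm:main} uses four consecutive labels:
\begin{equation}\label{eq:score}
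W_t=\sum_{j=1}^K
\det\bigl[e_{X_{it}}^\top,\ \one\{X_{i,t-1}=j\}\bigr]_{i=1}^{K+1}\,
\det\bigl[e_{X_{i,t+1}}^\top,\ \one\{X_{i,t+2}=j\}\bigr]_{i=1}^{K+1}.
\end{equation}
Lemma~\ref{lem:mean} gives an exact formula for its mean. Under Assumption~\ref{ass} the environment can change the size of this mean but not its sign, so evidence accumulates over time.

If the emissions fluctuate only slightly, a contrast at any single age in any single state is enough. Fix a state $k$, integers $t_0\ge a\ge2$ and an invertible stochastic matrix $C_\circ$. Put $\delta=\sup_t\|C_t-C_\circ\|$, where $\|\cdot\|$ denotes the largest absolute row sum.

\begin{proposition}[A single state and an arbitrary age]\label{prop:ages}
There is a constant $B=B(K,\eta,a,C_\circ)$ such that the upper bound in Theorem~\ref{thm:main}\textup{(ii)} holds, for $L\ge2t_0+4$, over the alternatives satisfying \textup{(A1)}, $\inf_t\det C_t\ge\gamma$ and, for some sign $\sigma$,
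\[
\sigma\Delta_t(k,a)\ge\rho+B\omega(\omega+\delta)\qquad\text{for all }t>t_0.
\]
The constant $c$ now depends also on $a$ and $C_\circ$.
\end{proposition}

For example, let $h_t(k,a)=q_t(k)\{1+\varepsilon b_k(a)\}$ satisfy (A1), with arbitrary calendar effects $q_t(k)$. Suppose that the fixed profiles $b_k$ are eventually constant and that one of them is not constant on the ages $a\ge2$. At an age maximizing it over $a\ge2$, the contrast is at least a constant multiple of $\varepsilon$ for all large $t$, while $\omega=O(\varepsilon)$. Proposition~\ref{prop:ages} then applies, with $\rho$ of order $\varepsilon$, once $\varepsilon$ and $\delta$ are small.

\section{Masking of duration effects}\label{sec:masking}

\subsection{At most $K$ sequences}\label{sec:maskK}

Let $\mathcal S$ be the polytope of $K\times K$ stochastic matrices. Call a law on $\mathcal S$ \emph{$\kappa$-diffuse} if it dominates $\kappa$ times the uniform law on a ball of radius $\kappa$ contained in $\mathcal S$, the ball being taken in the affine hull of $\mathcal S$. Let $\mu$ be the law of a sequence
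\[
\xi=(P_0,M_1,P_1,M_2,\ldots)
\]
of independent matrices with $\kappa$-diffuse laws. Their laws may follow any deterministic seasonal pattern.

Fix a law for $S_0$ and any laws $F_1,\ldots,F_K$ on $\mathcal Y$. Let $\mathbb P_\xi$ be the law of the HMM with transition matrices $P_t$ and emissions $F_{t,k}=\sum_jM_t(k,j)F_j$. Let $\mathbb Q_\xi$ be the law obtained when $S_{t+1}$ is drawn instead from a kernel $Q_t$ that depends measurably on $P_t$ and on the last $r$ states $S_{(t-r+1)\vee0},\ldots,S_t$. With $A_0=1$, this includes every hazard that is constant from age $r$ on.

\begin{theorem}[Exact masking]\label{thm:mask}
For every $K$, $r$ and $\kappa>0$ there is $\varepsilon_0>0$ with the following property. Suppose that $N\le K$ and that
\[
Q_t(j\mid s_{(t-r+1)\vee0},\ldots,s_t;P_t)\ge(1-\varepsilon_0)P_t(s_t,j)
\]
for all times, histories and states $j$, on the support of $\mu$. Then there is a probability measure $\Pi$ on the support of $\mu$ such that
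\[
\int\mathbb Q_\xi^{\otimes N}\,\mu(\mathrm d\xi)=\int\mathbb P_\xi^{\otimes N}\,\Pi(\mathrm d\xi)
\]
as laws of $N$ infinite sequences.
\end{theorem}

The memory of the regimes is thus transferred to the environment, without adding a state or enlarging the range of any parameter. That range may be arbitrarily narrow, and $\varepsilon_0$ does not depend on the length of the record. In particular, each profile in the example after Proposition~\ref{prop:ages} has the same threshold $K+1$ when its effect is sufficiently weak.

\subsection{Effects of arbitrary size and sign}

Let $H_t(\theta)$ be the matrix of joint probabilities of $(X_1,\ldots,X_t)$ and $(X_{t+1},X_{t+2})$. On $\Theta_0$ it factors through $S_{t+1}$, so its rank is at most $K$. We call duration dependence \emph{visible at time $t$} if $\rank H_t(\theta)>K$. A condition of this kind is needed because some HSMMs are exactly $K$-state HMMs with other emissions (Remark~\ref{rem:gilbert}).

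\begin{theorem}[Threshold at $2K+2$ sequences]\label{thm:second}\leavevmode
\begin{enumerate}
\item[\textup{(i)}] Let $N\ge2K+2$. If, in a random environment, duration dependence is visible at some time $t\le L-2$ with positive probability, then the law of the data differs from their law in every random environment on $\Theta_0$.
\item[\textup{(ii)}] Let $N\le2K+1$. There is a random environment with $X_t=S_t$ in which duration dependence is almost surely visible at every fourth time, but the $N$ infinite sequences have exactly the same law as in a random environment on $\Theta_0$.
\end{enumerate}
\end{theorem}

Under \eqref{eq:doeblin}, Proposition~\ref{prop:test}(iii) turns the distinction in (i) into a consistent test whenever the time average of $D_t^2$ stays away from zero for some score. The next result shows that visibility is a mild requirement. Call an age $a<t$ \emph{attainable} for state $k$ if $\Pr(S_t=k,A_t=a)>0$.

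\begin{proposition}[Visibility]\label{prop:rank}
Let $C_1,\ldots,C_{t+2}$ be invertible. Suppose that, for one state $k$, the vectors
\begin{equation}\label{eq:three}
\bigl(1,\ \ 1-h_t(k,a),\ \ \{1-h_t(k,a)\}\{1-h_{t+1}(k,a+1)\}\bigr)
\end{equation}
span $\R^3$ as $a$ ranges over the attainable ages. Suppose also that every other state $j$ has an attainable age with $h_t(j,a)<1/2$. Then duration dependence is visible at time $t$.
\end{proposition}

Once enough ages are attainable, the spanning condition holds for every shifted Poisson sojourn and every shifted negative-binomial sojourn of size other than $1$ or $2$. It also holds for the hazard $1-\exp[-\exp\{\alpha_t(k)+\psi_ka\}]$ of \citet{Lagona2025}, for every $\psi_k\ne0$ and all calendar effects $\alpha_t(k)$. These claims are verified in Appendix~\ref{app:rank}.

\section{Conclusion}\label{sec:conclusion}

Duration dependence can be separated from unrestricted time variation, provided there are enough parallel sequences. Weak persistent effects require $K+1$ sequences, and general visible effects require $2K+2$. Below these numbers there are exact observational equivalences, which a longer record cannot remove. A design with two regimes and four stations, as in \citet{Suherlan2026}, lies between the two thresholds.

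The sequences are assumed to share their parameters and to be independent given the environment. A rejection excludes every common time-varying $K$-state HMM, but it may also reflect additional states or differences between units. The thresholds are worst-case statements, and particular alternatives can be detected with fewer sequences. Theorem~\ref{thm:mask} concerns weak effects of finite memory, and the example behind Theorem~\ref{thm:second}(ii) uses some hazards equal to zero or one. The constants deteriorate quickly with $K$, and we have not studied the tests numerically.

Two questions remain open. One is the number of sequences needed to estimate the whole age profile when the emissions drift. The other is the choice of score that gives the greatest local power.

\appendix
\numberwithin{equation}{section}

\section{Distribution of the determinant scores}\label{app:scores}

\subsection{Level and concentration}

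\begin{proof}[Proof of Proposition~\ref{prop:test}]
\emph{Step 1: the null hypothesis.}
In one group, condition on the observations up to time $t$ and on the states at time $t+1$. Under $\Theta_0$ the rows $w_{it}$ are then independent, and the law of row $i$ depends only on $S_{i,t+1}$. Two of these states coincide. Exchanging the corresponding rows preserves the conditional law of $V_t$ and changes the sign of its determinant. Hence $W_t$ has mean zero given the observations up to time $t$.

The earlier scores with times in $\mathcal I$ are functions of those observations, and the groups are independent. The $n$ scores are therefore martingale differences bounded by $b$, and the Azuma--Hoeffding inequality gives (i).

\emph{Step 2: concentration.}
Form the Doob martingale of $n\bar W$ by revealing states, ages and observations one time point after another, group by group. Only the $2|\mathcal I|+r$ times covered by the score windows are needed, so there are at most $(r+2)n$ increments.

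Consider the increment at time $s$. Windows ending before $s$ contribute zero, and at most $r+2$ windows contain $s$. The joint state--age chain of the group satisfies a Doeblin condition with constant $\eta_0^{K+1}$. For a window starting at $s+j$ with $j\ge1$, the conditional means of its score before and after the increment are thus both within $2b(1-\eta_0^{K+1})^{\lfloor j/m\rfloor}$ of its mean. Summing over $j$ bounds the increment by a constant, and the Azuma--Hoeffding inequality gives (ii).

\emph{Step 3: paired groups.}
By independence, the product of two simultaneous scores has mean $D_t^2$, and under $\Theta_0$ it has conditional mean zero given the past of both groups. Steps 1 and 2 apply, with Doeblin constant $\eta_0^{2K+2}$.
\end{proof}

\subsection{An exact formula for the mean}

Under (A1), one step takes the chain into any given state with probability at least $\eta^2$, and outside any given state with probability at least $\eta$. Hence
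\begin{equation}\label{eq:basic}
\Pr(S_{t+1}=k)\ge\eta^2,\qquad \Pr(S_{t+2}=k,\ A_{t+2}=1\mid S_t,A_t)\ge\eta^3.
\end{equation}
Consider one sequence and a time $t\ge2$. Let $\phi$ be a bounded function of $(Y_1,\ldots,Y_t)$ and $\psi$ a bounded function of $Y_{t+2}$. Let $J$ be the matrix of joint probabilities of $(S_t,S_{t+1})$, and put
\begin{gather*}
G_k=\{S_t=S_{t+1}=k\},\qquad o_t(k,a)=\frac{h_t(k,a)}{1-h_t(k,a)},\\
\beta_k=\sum_{l}p^\ast_{t+1}(k,l)\int\psi\,\mathrm dF_{t+2,l}-\int\psi\,\mathrm dF_{t+2,k}.
\end{gather*}

\begin{lemma}[Mean of a score]\label{lem:mean}
Under \textup{(A1)}, $\det J\ge(\eta^2/3)^K$ and
\[
\det\E\left[\begin{pmatrix}e_{X_t}\\ \phi\end{pmatrix}\begin{pmatrix}e_{X_{t+1}}\\ \psi\end{pmatrix}^{\!\top}\right]
=\det C_t\,\det C_{t+1}\,\det J\cdot\Sigma(\phi,\psi),
\]
where
\begin{align*}
\Sigma(\phi,\psi)=\sum_k\Pr(G_k)\Bigl[&\beta_k\Cov\{\phi,h_{t+1}(k,A_t+1)\mid G_k\}\\
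&-\sum_lR_{kl}\beta_l\Cov\{\phi,o_t(k,A_t)\mid G_k\}\Bigr].
\end{align*}
The matrix $R$ does not depend on $(\phi,\psi)$ and satisfies $\|R\|\le3\omega$.
\end{lemma}

\begin{proof}
Write $J=\operatorname{diag}(\pi)\bar P$, where $\pi$ is the law of $S_t$ and $\bar P$ is stochastic. By (A1), $\|\bar P-I\|\le2/3$. Thus $\|\bar P^{-1}\|\le3$, and every eigenvalue of $\bar P$ lies within $2/3$ of $1$, so that $\det\bar P\ge3^{-K}$. With \eqref{eq:basic}, this gives the bound on $\det J$.

Past and future observations are independent given the hidden path, and the conditional mean of $e_{X_s}$ is $C_s^\top e_{S_s}$. We may therefore replace $e_{X_t},e_{X_{t+1}}$ by $e_{S_t},e_{S_{t+1}}$ after extracting the factor $\det C_t\det C_{t+1}$. We may also replace $\psi$ by its conditional mean given the whole history up to time $t+1$. On $\{S_{t+1}=k\}$ this mean is $\int\psi\,\mathrm dF_{t+2,k}+\beta_kh_{t+1}(k,A_{t+1})$.

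Subtracting a function of $S_t$ from $\phi$, or of $S_{t+1}$ from $\psi$, is a row or column operation that preserves the determinant. Hence we may use
\begin{align*}
\phi^\circ&=\phi-\E(\phi\mid G_k)&&\text{on }\{S_t=k\},\\
\psi^\circ&=\beta_k\{h_{t+1}(k,A_{t+1})-h_{t+1}(k,1)\}&&\text{on }\{S_{t+1}=k\}.
\end{align*}
By the Schur complement formula, the remaining determinant is $\det J$ times
\begin{equation}\label{eq:schur}
\E(\phi^\circ\psi^\circ)-\E(\phi^\circ e_{S_{t+1}}^\top)\,J^{-1}\,\E(e_{S_t}\psi^\circ).
\end{equation}
Since $\psi^\circ$ vanishes outside $\bigcup_kG_k$, the first term equals the first part of $\Sigma$. For the same reason, the $l$-th entry of $\E(e_{S_t}\psi^\circ)$ is $\pi_lz_l\beta_l$, where
\[
z_l=\bar P(l,l)\,\E\{h_{t+1}(l,A_t+1)-h_{t+1}(l,1)\mid G_l\},\qquad|z_l|\le\omega.
\]
Finally, $\E(\phi^\circ;G_k)=0$ and the destination of an exit is independent of the past. Therefore
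\begin{align*}
\E(\phi^\circ e_{S_{t+1}}^\top)&=\sum_k\E\{\phi^\circ h_t(k,A_t);S_t=k\}\,p^\ast_t(k,\cdot)\\
&=\sum_k\Pr(G_k)\Cov\{\phi,o_t(k,A_t)\mid G_k\}\,p^\ast_t(k,\cdot).
\end{align*}
Substitution in \eqref{eq:schur} gives the result, with $R=P^\ast_t\bar P^{-1}\operatorname{diag}(z)$.
\end{proof}

\section{Exact masking with at most $K$ sequences}\label{app:mask}

\subsection{Polynomial lemmas}

Let $\mathcal T_n$ be the set of $K\times n$ stochastic matrices, and let $\mathcal T_n^\circ$ be the subset with at most $K$ nonzero columns.

\begin{lemma}[Sparse matrices control polynomials of degree $K$]\label{lem:sparse}
There is a constant $B_K$ such that, for every $n$ and every polynomial $f$ of degree at most $K$ in the matrix entries,
\[
\sup_{\mathcal T_n}|f|\le B_K\,n^K\sup_{\mathcal T_n^\circ}|f|.
\]
\end{lemma}

\begin{proof}
The case $n\le K$ is trivial. For $n=K+1$, equivalence of norms in finite dimension reduces the claim to showing that $f=0$ on $\mathcal T_{K+1}^\circ$ implies $f=0$ on $\mathcal T_{K+1}$.

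Write $f$ as a polynomial in the first $K$ columns $x_1,\ldots,x_K\in\R^K$, the last column being $\one-\sum_jx_j$. The face $x_j=0$ has nonempty interior in the corresponding subspace, so every monomial of $f$ contains an entry of $x_j$. This holds for each $j$, and the degree is at most $K$. Hence $f$ is a $K$-linear form. Vanishing on the face where the last column is zero gives the polynomial identity
\[
f(x_1,\ldots,x_{K-1},\one)-\sum_{j<K}f(x_1,\ldots,x_{K-1},x_j)=0.
\]
Its $K$ terms have different multidegrees, so each vanishes. The terms in the sum show that $f$ changes sign under every transposition $(j\ K)$. These transpositions generate the symmetric group, so $f$ is a multiple of the determinant. The vanishing of the first term forces this multiple to be zero.

For general $n$, fix $T\in\mathcal T_n$. For $E\subset\{1,\ldots,n-1\}$, obtain $T_E$ by keeping the columns in $E$ and moving all other mass to column $n$. The matrix $T_E$ is affine in the indicator vector of $E$, so $f(T_E)$ is a polynomial of degree at most $K$ in that vector. M\"obius inversion gives
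\[
f(T)=\sum_{|E|\le K}\ \sum_{E'\subset E}(-1)^{|E\setminus E'|}f(T_{E'}).
\]
There are at most $(2n)^K$ terms. Each $T_{E'}$ has at most $K+1$ nonzero columns, so the preceding case applies to it.
\end{proof}

Realize the emission $\sum_jM_t(k,j)F_j$ by drawing an index $Z_t$ from $M_t(k,\cdot)$ and then $Y_t$ from $F_{Z_t}$. Call the transition from $t$ to $t+1$ \emph{step $t$}. For an interval $I=\{u,\ldots,v\}$ of $\ell$ steps, put
\[
\xi_I=(P_u,M_{u+1},P_{u+1},\ldots,M_v,P_v).
\]
Let $T_I(\xi_I)\in\mathcal T_{K^\ell}$ be the conditional law of $(Z_{u+1},\ldots,Z_v,S_{v+1})$ given $S_u$ in the HMM.

\begin{lemma}[Control by a diffuse environment]\label{lem:norming}
There is a constant $B_1=B_1(K,\kappa)\ge1$ such that, for every interval $I$ of $\ell$ steps and every polynomial $f$ of degree at most $K$,
\[
\sup_{\mathcal T_{K^\ell}}|f|\le B_1^\ell\ \E_\mu|f(T_I(\xi_I))|.
\]
\end{lemma}

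\begin{proof}
Every $T\in\mathcal T_{K^\ell}^\circ$ equals $T_I(\xi_I)$ for some $\xi_I\in\mathcal S^{2\ell-1}$. For $\ell=1$, take $P_u=T$. For $\ell\ge2$, choose distinct words $\mathsf w_1,\ldots,\mathsf w_K$ that include the indices of all nonzero columns. Set $P_u(s,j)=T(s,\mathsf w_j)$ and take identity transitions for $u<t<v$. Let row $j$ of $M_{u+1},\ldots,M_v,P_v$ be the point masses at the successive letters of $\mathsf w_j$.

Next, a polynomial $p$ of degree at most $K$ on $\mathcal S$ satisfies $\sup_{\mathcal S}|p|\le B_2\E|p|$ under any $\kappa$-diffuse law, with $B_2=B_2(K,\kappa)$. Indeed, by equivalence of norms and translation invariance, its mean absolute value on a ball of radius $\kappa$ controls its supremum on the concentric ball of radius $\operatorname{diam}\mathcal S$.

The function $f(T_I(\xi_I))$ has degree at most $K$ in each of $2\ell-1$ independent matrices. Applying the last inequality to each in turn gives
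\[
\sup_{\mathcal T_{K^\ell}^\circ}|f|\le\sup_{\mathcal S^{2\ell-1}}|f\circ T_I|\le B_2^{2\ell-1}\,\E_\mu|f(T_I)|.
\]
Lemma~\ref{lem:sparse}, with $n=K^\ell$, completes the proof.
\end{proof}

\subsection{Proof of the masking theorem}

\begin{proof}[Proof of Theorem~\ref{thm:mask}]
Define $\varepsilon_0$ by $2K^2\varepsilon_0=(12B_1)^{-r}$. It suffices to match the laws of the indices $Z_{it}$. We first fix a horizon $L$.

\emph{Step 1: expansion over the perturbed steps.}
For $E\subset\{0,\ldots,L-1\}$, let $p_\xi^E$ be the probability mass function of $(Z_1,\ldots,Z_L)$ when $Q_t$ is used at the steps in $E$ and $P_t$ at the others. Fix words $z^1,\ldots,z^N$ of length $L$, and put
\[
\Phi(E)=\E_\mu\prod_{i=1}^Np_\xi^E(z^i),\qquad
\partial\Phi(E)=\sum_{E'\subset E}(-1)^{|E\setminus E'|}\Phi(E').
\]
The probability to be matched is $\Phi(\{0,\ldots,L-1\})=\sum_E\partial\Phi(E)$.

Let $\bar E=\bigcup_{t\in E}\{(t-r+1)\vee0,\ldots,t\}$, and call its maximal intervals the \emph{blocks} of $E$. In a block $I=\{u,\ldots,v\}$, no perturbed step refers to a state before time $u$. For $E'\subset E\cap I$ we can therefore define $T_I^{E'}\in\mathcal T_{K^{|I|}}$ as we defined $T_I$, using $Q_t$ at the steps in $E'$. It depends on $\xi$ only through $\xi_I$. For an interval $I$ and a set $E$ with $\bar E=I$, define a linear functional on polynomials of degree at most $K$ by
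\[
\Lambda_{I,E}(f)=\sum_{E'\subset E}(-1)^{|E\setminus E'|}\,\E_\mu f(T_I^{E'}).
\]

\emph{Step 2: representation of one block.}
Let $\bar E=I$ and $|I|=\ell$. At each step $t\in E$, use the kernel $P_t+\lambda_t(Q_t-P_t)$. By hypothesis it is a probability kernel for $0\le\lambda_t\le1/\varepsilon_0$. The value of $f$ at the resulting block matrix is thus a polynomial of degree at most $K$ in each $\lambda_t$, bounded on $[0,1/\varepsilon_0]^E$ by $\sup_{\mathcal T_{K^\ell}}|f|$.

Markov's inequality for polynomials states that a polynomial $p$ of degree at most $K$ on $[0,1/\varepsilon_0]$ satisfies $\sup|p'|\le2K^2\varepsilon_0\sup|p|$. The same bound then holds for $|p(1)-p(0)|$. We apply it in each coordinate, and use $|E|\ge\ell/r$ and Lemma~\ref{lem:norming}, to obtain
\[
|\Lambda_{I,E}(f)|\le(2K^2\varepsilon_0)^{|E|}\sup_{\mathcal T_{K^\ell}}|f|\le12^{-\ell}\,\E_\mu|f(T_I)|.
\]
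Hence $f(T_I)\mapsto\Lambda_{I,E}(f)$ is a well-defined bounded functional on a subspace of $L^1$ of the law of $\xi_I$. By the Hahn--Banach theorem there is a Borel function $\zeta_{I,E}$ of $\xi_I$ such that
\begin{equation}\label{eq:represent}
\Lambda_{I,E}(f)=\E_\mu\{f(T_I)\,\zeta_{I,E}\},\qquad|\zeta_{I,E}|\le12^{-\ell}.
\end{equation}
Put $\zeta_I=\sum_{E:\bar E=I}\zeta_{I,E}$. There are at most $2^\ell$ terms, so $|\zeta_I|\le6^{-\ell}$.

\emph{Step 3: assembly of the blocks.}
Let $E$ have blocks $I_1,\ldots,I_d$, and let $E'\subset E$. In the sum over hidden paths defining $p_\xi^{E'}$, the states interior to a block and the parameters of that block occur in no factor outside it. Summing over the interior states shows that $p_\xi^{E'}(z^i)$ is multilinear in the matrices $T_{I_j}^{E'\cap I_j}$. Its coefficients do not depend on $E'$ and involve only parameters outside the blocks.

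Conditionally on these outside parameters, $\prod_ip_\xi^{E'}(z^i)$ is therefore a finite linear combination of products $\prod_jf_j(T_{I_j}^{E'\cap I_j})$, where each $f_j$ has degree $N\le K$. The $\xi_{I_j}$ are independent, so the alternating sum of the expectations of such a product is $\prod_j\Lambda_{I_j,E\cap I_j}(f_j)$. By \eqref{eq:represent},
\[
\partial\Phi(E)=\E_\mu\Bigl\{\prod_{i=1}^Np_\xi^\varnothing(z^i)\prod_{j=1}^d\zeta_{I_j,E\cap I_j}\Bigr\}.
\]
Choosing $E$ amounts to choosing disjoint, nonadjacent intervals and, in each interval $I$, a set $E_I$ with $\bar E_I=I$. Summing over $E$ gives
\begin{equation}\label{eq:density}
\Phi(\{0,\ldots,L-1\})=\E_\mu\Bigl\{\Psi_L(\xi)\prod_{i=1}^Np_\xi^\varnothing(z^i)\Bigr\},\qquad
\Psi_L=\sum_{\mathcal C}\prod_{I\in\mathcal C}\zeta_I.
\end{equation}
Here $\mathcal C$ ranges over the families of disjoint, nonadjacent intervals in $\{0,\ldots,L-1\}$, including the empty family. The function $\Psi_L$ does not depend on the words $z^i$.

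\emph{Step 4: positivity.}
Set $\Psi_{-1}=\Psi_0=1$. Separating the families according to the interval, if any, that contains $n-1$ gives
\[
\Psi_n=\Psi_{n-1}+\sum_{\ell=1}^n\zeta_{\{n-\ell,\ldots,n-1\}}\,\Psi_{n-\ell-1}.
\]
Suppose that $\Psi_j\ge\Psi_{j-1}/2>0$ for $0\le j<n$. Then $0<\Psi_{n-\ell-1}\le2^\ell\Psi_{n-1}$, and
\[
\Psi_n\ge\Psi_{n-1}\Bigl(1-\sum_{\ell\ge1}3^{-\ell}\Bigr)=\Psi_{n-1}/2.
\]
By induction, $\Psi_L>0$. Summing \eqref{eq:density} over the words shows that $\Pi_L=\Psi_L\,\mu$ is a probability measure.

\emph{Step 5: the infinite horizon.}
By marginalization, $\Pi_L$ gives the required identity at every horizon $L'\le L$. The support of $\mu$ is compact and metrizable, so a subsequence of $(\Pi_L)$ converges weakly to a law $\Pi$ on it. At a fixed horizon, $\prod_ip_\xi^\varnothing(z^i)$ is continuous in $\xi$. Hence $\Pi$ matches all the finite-dimensional distributions.
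\end{proof}

\section{Minimax bounds}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the score is bounded.}
Consider the vector, indexed by $j$, of the first determinants in \eqref{eq:score}. It is zero if some label is absent at time $t$. Otherwise exactly two sequences $i,i'$ share a label, and subtracting their rows shows that the vector is $\pm(e_{X_{i,t-1}}-e_{X_{i',t-1}})$. The same argument applies to the second determinants, so $|W_t|\le2$.

\emph{Step 2: its mean has a fixed sign.}
Let $\theta\in\Theta_1(\rho)$ and $t\ge2$. Apply Lemma~\ref{lem:mean} with $\phi_j=\one\{X_{t-1}=j\}$ and $\psi_j=\one\{X_{t+2}=j\}$, and collect the coordinates $j$ into vectors. Then $\beta_k$ is a convex combination of the vectors $c_{t+2,l}-c_{t+2,k}$, $l\ne k$. Also
\[
\E(e_{X_{t-1}}\mid G_k,A_t)=c_{t-1,k}+\one\{A_t=1\}\,\alpha_k,
\]
where $\alpha_k$ is a convex combination of the vectors $c_{t-1,l}-c_{t-1,k}$, $l\ne k$. Thus $|\langle\alpha_k,\beta_l\rangle|\le2$ for all $k,l$, and $\langle\alpha_k,\beta_k\rangle\ge\gamma$ by (A2).

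Put $m_k=\Pr(G_k,A_t=1)$, which is at least $2\eta^3/3$ by \eqref{eq:basic}. For any bounded $f$,
\[
\Pr(G_k)\Cov\{e_{X_{t-1}},f(A_t)\mid G_k\}=m_k\alpha_k\bigl[f(1)-\E\{f(A_t)\mid G_k\}\bigr].
\]
For $f(a)=h_{t+1}(k,a+1)$ the bracket is $\Delta_{t+1}(k,2)$, because $G_k=\{S_{t+1}=k,A_{t+1}\ge2\}$. For $f(a)=o_t(k,a)$ it is at most $9\omega/4$ in absolute value, because $h\mapsto h/(1-h)$ has derivative at most $9/4$ on $[0,1/3]$. Hence, by (A3),
\[
\sigma\sum_j\Sigma(\phi_j,\psi_j)\ge\sum_km_k\Bigl\{\gamma\sigma\Delta_{t+1}(k,2)-2\cdot3\omega\cdot\frac{9\omega}4\Bigr\}\ge\gamma\rho\sum_km_k.
\]
By \eqref{eq:andreief} and Lemma~\ref{lem:mean}, $\sigma D_t\ge c_1\rho$ for some $c_1=c_1(K,\eta,\gamma)>0$.

\emph{Step 3: the upper bound.}
Take $t_0=r=2$ and reject when $|\bar W|\ge c_1\rho/2$. By Proposition~\ref{prop:test}, the two error probabilities sum to at most
\[
2\exp(-nc_1^2\rho^2/32)+\exp(-c_0nc_1^2\rho^2/4).
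\]
For $N\ge K+1$ and $L\ge4$, we have $G\ge N/(2K+2)$ and $|\mathcal I|\ge L/5$. This proves the upper bound in (ii).

\emph{Step 4: a family of alternatives.}
Let $P_\circ$ have exit probabilities $q=(\eta+1/3)/2$ and uniform destinations. Choose a closed ball around $P_\circ$ in $\mathcal S$ on which the inequalities in (A1) are strict. For matrices $P_t$ in this ball, take $A_0=1$, $\varepsilon=5\rho/\eta^2$ and
\begin{equation}\label{eq:alt}
h_t(k,a)=1-P_t(k,k)+\varepsilon\one\{a\le2\},\qquad
p^\ast_t(k,j)=\frac{P_t(k,j)}{1-P_t(k,k)}\quad(j\ne k).
\end{equation}
For small $\rho$, (A1) holds and $\omega=\varepsilon$. For $t\ge3$, \eqref{eq:basic} gives
\[
\Delta_t(k,2)=\varepsilon\Pr(A_t\ge3\mid S_t=k,A_t\ge2)\ge\tfrac49\eta^2\varepsilon\ge2\rho.
\]
Thus (A3) holds when $\rho$ is small enough that $14\varepsilon^2/\gamma\le\rho$.

\emph{Step 5: impossibility.}
Take $F_j$ concentrated on $g^{-1}(j)$, so that $C_t=M_t$ in Section~\ref{sec:maskK}. The identity matrix satisfies (A2) strictly, so there is a closed ball in $\mathcal S$ near it on which (A2) holds. Draw the $M_t$ uniformly from this ball and the $P_t$ uniformly from the ball of Step 4, all independently.

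Every resulting model \eqref{eq:alt} lies in $\Theta_1(\rho)$. Its kernels have memory $r=3$ and satisfy $Q_t\ge(1-3\varepsilon/2)P_t$. For small $\rho_0$ and $N\le K$, Theorem~\ref{thm:mask} gives a random environment on $\Theta_0$ with the same law for the data. The two average error probabilities of any test then sum to one. A constant test attains this value, which proves (i).

\emph{Step 6: the lower bound.}
Take $P_t=P_\circ$ and $M_t=I$, and compare \eqref{eq:alt} with the same model at $\varepsilon=0$. By the chain rule, the Kullback--Leibler divergence between the laws of the data is at most $NL\varepsilon^2/\{q(1-q)\}$. The Bretagnolle--Huber inequality \citep[Chapter~2]{Tsybakov2009} states that the errors of any test between two laws with divergence $d$ sum to at least $e^{-d}/2$. This completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ages}]
Let $\chi(y)=(C_\circ^{-1})_{g(y),k}$, so that $\int\chi\,\mathrm dF_{t,l}=\one\{l=k\}+O(\delta)$. The implied constants in this proof depend only on $(K,a,C_\circ)$. For $t\ge t_0$, use the score formed from $(e_{X_t},\phi)$ and $(e_{X_{t+1}},\psi)$, where
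\[
\phi=\{1-\chi(Y_{t-a+1})\}\prod_{s=t-a+2}^t\chi(Y_s),\qquad\psi=1-\chi(Y_{t+2}).
\]
Given the hidden path, the mean of $\phi$ is $\one\{S_t=k,A_t=a-1\}+O(\delta)$. Moreover $\beta_k=1+O(\delta)$, and all the $\beta_l$ are $O(1)$. The hazards and odds vary by $O(\omega)$ with age, so Lemma~\ref{lem:mean} gives
\[
\Sigma(\phi,\psi)=\Pr(S_{t+1}=k,A_{t+1}=a)\,\Delta_{t+1}(k,a)+O\{\omega(\omega+\delta)\}.
\]
The probability is at least $\eta^3(2/3)^{a-1}$. For $B$ large enough, $\sigma D_t$ is therefore at least a positive constant times $\rho$. Since $|\mathcal I|\ge L/4$, the argument of Step 3 applies with $r=a$.
\end{proof}

\section{The second threshold}\label{app:second}

\subsection{Proof of the threshold at $2K+2$ sequences}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
\emph{Step 1: squared minors.}
The sum of the squared minors of order $K+1$ of $H_t(\theta)$ is a polynomial of degree $2K+2$ in the probabilities of one sequence. Its mean over the environment is thus determined by the law of $2K+2$ sequences. It vanishes on $\Theta_0$ and is positive when $\rank H_t(\theta)>K$. This proves (i). For (ii) it suffices to take $N=2K+1$.

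\emph{Step 2: semi-Markov blocks of length four.}
Index some values of $(S_1,S_2)$ and $(S_3,S_4)$ as follows:
\[
\begin{array}{c|ccc}
\text{index}&0&1&j=2,\ldots,K\\\hline
(S_1,S_2)&(1,1)&(2,1)&(2,j)\\
(S_3,S_4)&(1,1)&(1,2)&(j,2)
\end{array}
\]
Let $\mathcal K=\{0,2,\ldots,K\}$, a set of $K$ indices. Consider a $(K+1)\times(K+1)$ matrix $\Gamma$ whose only nonzero entries are the positive numbers
\[
\Gamma_{jj}=d_j,\qquad\Gamma_{1j}=x_j,\qquad\Gamma_{j1}=y_j\quad(j\in\mathcal K),\qquad\Gamma_{11}=z.
\]
After division by its total mass $|\Gamma|$, it is a law for $(S_1,\ldots,S_4)$.

This law belongs to the model of Section~\ref{sec:model}. Draw $S_1$ from its marginal law, regardless of the earlier state and age, and then $S_2$ from its conditional law given $S_1$. At time $2$, the state and age determine the row of $\Gamma$. In state $1$ only row $1$ permits an exit, so the destination law need not depend on age. At time $3$, every state $j\ge2$ is followed by state $2$. State $1$ is left for state $2$ with probability $1$ at age one, $z/(z+x_0)$ at age two, and $y_0/(y_0+d_0)$ at higher ages. Blocks of this form can be concatenated independently.

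\emph{Step 3: singular blocks are hidden Markov.}
With coordinate vectors now indexed by $0,\ldots,K$,
\[
\Gamma=\sum_{j\in\mathcal K}\frac{(d_je_j+x_je_1)(d_je_j+y_je_1)^\top}{d_j}+\varrho\,e_1e_1^\top,\qquad
\varrho=z-\sum_{j\in\mathcal K}\frac{x_jy_j}{d_j},
\]
and $\det\Gamma=\varrho\prod_jd_j$. In each row of the table, the pair with index $j\in\mathcal K$ differs from the pair with index $1$ in a single coordinate. Each of the $K$ terms in the sum is therefore a product measure on the four coordinates. If $\varrho=0$, the block is generated by an HMM that draws one of $K$ states, holds it for four time points and emits these coordinates independently.

\emph{Step 4: a line containing $K+1$ singular blocks.}
For $0\le s\le2K+2$ and a small $\lambda>0$, put $d_j(s)=s+j+1$ and
\[
\varrho(s)=\lambda\,\frac{\prod_{i=0}^{K}(s-2i-1)}{\prod_{j\in\mathcal K}d_j(s)}.
\]
By partial fractions, $\varrho(s)$ is an affine function plus $\sum_ja_j/d_j(s)$, with constants $a_j=O(\lambda)$. Define
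\[
x_j=d_j+1,\qquad y_j=d_j-a_j,\qquad z=\varrho+\sum_{j\in\mathcal K}\frac{x_jy_j}{d_j}.
\]
Since $x_jy_j/d_j=d_j+1-a_j-a_j/d_j$, the poles cancel and $z$ is affine in $s$. Thus $\Gamma(s)$ is affine in $s$, and for small $\lambda$ the entries $d_j,x_j,y_j,z$ are positive on the whole interval. It is singular at the odd integers of the interval and nonsingular at the even ones.

\emph{Step 5: matching the laws.}
The entries of $\Gamma(s)^{\otimes N}$ are polynomials in $s$ of degree at most $2K+1$. Their differences of order $2K+2$ vanish, so
\[
\sum_{s\ \mathrm{even}}\binom{2K+2}{s}\Gamma(s)^{\otimes N}=\sum_{s\ \mathrm{odd}}\binom{2K+2}{s}\Gamma(s)^{\otimes N}.
\]
Give $s$ the weight $\binom{2K+2}{s}|\Gamma(s)|^N$. Summing all entries in the identity shows that the even and odd weights have the same total. Hence the two normalized mixtures of $\{\Gamma(s)/|\Gamma(s)|\}^{\otimes N}$ coincide.

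In successive blocks, draw $s$ independently according to these weights, from the even values in one environment and from the odd values in the other. Represent each label $j$ by a fixed point of $g^{-1}(j)$. In the first environment, Step 2 gives an HSMM with $X_t=S_t$. At $t=2,6,10,\ldots$, summing rows of $H_t$ over the earlier blocks yields a matrix containing the nonsingular $\Gamma(s)/|\Gamma(s)|$, so $\rank H_t>K$. In the second environment, Step 3 gives an HMM. The laws of the $N$ sequences are equal.
\end{proof}

\subsection{Visibility of the duration families}\label{app:rank}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
The matrix $H_t$ is obtained from its analogue for the hidden states by multiplication with invertible Kronecker products of confusion matrices. We may therefore assume $X_s=S_s$. The row space then contains the conditional law of $(S_{t+1},S_{t+2})$ given $(S_t,A_t)=(j,a)$, for every state $j$ and attainable age $a$.

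Write the vector \eqref{eq:three} as $(1,v_1,v_2)$. For state $k$ the conditional law is $(1-v_1)\nu_0+(v_1-v_2)\nu_1+v_2\nu_2$, where the laws $\nu_0,\nu_1,\nu_2$ do not depend on $a$. They are concentrated on $\{S_{t+1}\ne k\}$, $\{S_{t+1}=k\ne S_{t+2}\}$ and $\{S_{t+1}=S_{t+2}=k\}$, respectively. By the spanning condition, the row space contains the linearly independent vectors $\nu_1$ and $\nu_2$.

Both lie in the kernel of the linear map that records the masses of the events $\{S_{t+1}=j\}$, $j\ne k$. Under this map, the rows supplied by the other $K-1$ states form a strictly diagonally dominant matrix. The rank is thus at least $2+(K-1)$.
\end{proof}

Consider a homogeneous sojourn law with positive mass function $\varphi$. If the vectors \eqref{eq:three}, taken over all $a\ge1$, do not span $\R^3$, then the survivor function satisfies a nontrivial linear recurrence of order at most two. So does $\varphi$. With $\vartheta(a)=\varphi(a+1)/\varphi(a)$, this reads
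\[
b_0+b_1\vartheta(a)+b_2\vartheta(a)\vartheta(a+1)=0,\qquad a\ge1.
\]
For the shifted Poisson law, $\vartheta(a)$ is proportional to $1/a$. For the shifted negative-binomial law of size $\nu$, it is proportional to $(a-1+\nu)/a$. In both cases the display is an identity of rational functions. Provided $\nu\notin\{1,2\}$ in the second case, the pole at $a=-1$ forces $b_2=0$. The pole at $a=0$ then forces $b_1=0$, so $b_0=0$, a contradiction.

For the hazard $1-\exp[-\exp\{\alpha_t(k)+\psi_ka\}]$, the vector \eqref{eq:three} is $(1,v,v^p)$, where $v=1-h_t(k,a)$ and $p=1+\exp\{\alpha_{t+1}(k)-\alpha_t(k)+\psi_k\}>1$. If $\psi_k\ne0$, three distinct ages give three distinct points on the strictly convex curve $v\mapsto v^p$. The corresponding vectors are therefore linearly independent.

\section{Scope and interpretation of the assumptions}

\begin{remark}[Duration dependence that is exactly Markov]\label{rem:gilbert}
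The following is the burst-noise model of \citet{Gilbert1960}. Let a symmetric two-state chain switch with probability $q\in(0,1/2)$. State $1$ emits from $F_1$, and state $2$ from $\delta F_1+(1-\delta)F_2$, with $0<\delta<1$. The index of the emitted component is semi-Markov, because the value $2$ reveals the state. Its runs of $2$ are geometric, and its runs of $1$ have hazard $(1-\delta)m_a$, where
\[
m_0=1-q,\qquad m_a=q+(1-2q)\frac{\delta m_{a-1}}{1-(1-\delta)m_{a-1}}.
\]
This hazard is strictly decreasing, although the observations form a two-state HMM. As $\delta\to0$, its oscillation $\omega$ is of order $\delta$ and its contrast at age two is of order $\delta^2$. A contrast of order $\omega^2$ is therefore not by itself evidence against $\Theta_0$, for any $N$.
\end{remark}

\begin{remark}[The role of drifting emissions]
If the confusion matrices are known and invertible, the indicator of any hidden word has an unbiased estimator. For $a,a'<t$, two sequences then give an unbiased estimator of
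\[
\Pr(S_t=k,A_t=a)\Pr(S_t=k,A_t=a')\{h_t(k,a)-h_t(k,a')\},
\]
as with observed states. The dependence of the threshold on $K$ thus comes from unknown variation of the emissions. By Theorem~\ref{thm:mask}, an arbitrarily small amount of such variation is enough to produce it for sufficiently weak effects.
\end{remark}

\end{document}
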